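# Sharp Limits on the Stability of Tweedie Moment Projected Diffusions under Score Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Tweedie moment projected diffusion (TMPD) solves linear inverse problems by using the Jacobian of a denoiser as a covariance. It samples Gaussian posteriors exactly when the score is exact. We determine what remains of this guarantee when the score is learned. We study the continuous-time sampler, for priors whose log-density relative to a Gaussian is bounded and Lipschitz. The learned scores converge uniformly, and their denoiser Jacobians stay symmetric, positive definite and uniformly bounded. Along such sequences the DPS and ΠGDM diffusions converge to their exact-score outputs, but TMPD need not. We prove three results.

(i) Up to closure, the limits of TMPD are exactly the laws obtained by choosing the guidance freely in an explicit ellipsoid, which contains zero.

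(ii) For Gaussian priors, score error $\varepsilon\le1$ and derivative error $\delta\le 1$ give a worst-case total variation error of order $\varepsilon+\delta^2$. Averaging the Jacobian over radius $h$ changes this to $\varepsilon+\min(\delta,\varepsilon/h)^2$.

(iii) At small measurement noise, TMPD can be driven to any prescribed solution of $Hx=y$. For Gaussian priors, so can every guidance rule of linear growth that is exact on Gaussians and reads the score only at the current noise level, within a radius $o(\varepsilon)$.

## 1 Introduction

A pretrained diffusion model can serve as the prior in a linear inverse problem if a guidance term is added to its reverse SDE. Diffusion posterior sampling (DPS; Chung et al., 2023) and pseudoinverse guidance (ΠGDM; Song et al., 2023) form this term by multiplying a weighted residual by the Jacobian of the denoiser. TMPD (Boys et al., 2024) also places the Jacobian inside a matrix inverse, where it acts as a covariance. Boys et al. show that the resulting drift is exact for Gaussian priors (their Proposition 3). They also bound the total variation error for perturbations of a Gaussian (their Theorem 1). Both results assume an exact score.

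In unconditional sampling this assumption is easily removed, since a small score error adds only a small term to the bound (Chen et al., 2023). We show that the guarantees for TMPD admit no such extension, even if the score error is small at every point. We then find the best statement that does hold for Gaussian priors.

Differentiating the network is not in itself the cause, because DPS and ΠGDM also do so and are stable. The cause is that TMPD is *nonlinear* in the Jacobian, and exactness on Gaussians forces this nonlinearity.

A scalar example shows the mechanism. Take a standard normal prior, observed directly with noise variance $\sigma^2$. At noise level $t$ the denoiser has slope $j=1/(1+t)$. Add to the denoiser the ripple $aj\ell\sin(x/\ell)$, where $0<a<1$. The ripple vanishes as $\ell\to0$, but the slope $\hat J=j(1+a\cos(x/\ell))$ keeps oscillating, and the SDE responds to the spatial mean of the gain. The DPS gain $\hat J/\sigma^2$ has the same mean as before. The TMPD gain $\hat J/(t\hat J+\sigma^2)$ has mean
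$$
\frac1t\left(1-\frac{\sigma^2}{\sqrt{(tj+\sigma^2)^2-(atj)^2}}\right).
$$
This falls short of the correct gain by an amount of order $a^2$, whatever the value of $\ell$. In higher dimensions, ripples can also turn the guidance into unobserved directions.

Section 2 fixes the setting. Section 3 computes the effect of an oscillating Jacobian, and Section 4 states the main theorems. Section 5 discusses related work. Section 6 treats an inpainting example in which the harmful errors can be identified exactly. Proofs are in the appendices.

## 2 Technical Background

Let $x_0\sim p$ on $\mathbb R^d$ and $x_t\mid x_0\sim\mathcal N(x_0,tI)$ for $0<t\le T<\infty$. These are variance exploding coordinates. The variance preserving TMPD equation takes the form used below after dividing the state by $\sqrt\alpha$ and using $(1-\alpha)/\alpha$ as time. With $s_t=\nabla\log p_t$, Tweedie's formulae read
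$$
m_t(x)=\mathbb E[x_0\mid x_t=x]=x+ts_t(x),\qquad J_t(x)=\nabla m_t(x)=t^{-1}\operatorname{Cov}(x_0\mid x_t=x).
$$

Throughout, the prior belongs to the class of Boys et al.:
$$
p=e^{\Phi}\,\mathcal N(\mu,\Sigma),\qquad \Sigma\succ0,\qquad \Phi\text{ bounded and Lipschitz.}
$$
The score is then smooth for $t>0$, and
$$
|s_t(x)|\le C(1+|x|),\qquad C^{-1}I\preceq J_t(x)\preceq CI. \tag{1}
$$
Indeed, the Gaussian $\mathcal N(\mu,\Sigma)$ has an affine score and Jacobian $\Sigma(\Sigma+tI)^{-1}$. The two scores differ by this matrix times $\mathbb E[\nabla\Phi(x_0)\mid x_t]$. The two conditional laws of $x_0$ have a density ratio bounded above and below, so their covariances are comparable.

### 2.1 Conditional sampling

We fix an observation $y$ from the model $y\mid x_0\sim\mathcal N(Hx_0,\sigma^2I)$. Here $\sigma>0$, and $H\ne0$ has full row rank. The residual is $r_t(x)=y-Hm_t(x)$.

For a Borel drift of linear growth, $|b_t(x)|\le B(1+|x|)$, consider
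$$
\mathrm dZ_\tau=b_{T-\tau}(Z_\tau)\,\mathrm d\tau+\mathrm dW_\tau,\qquad Z_0\sim\pi. \tag{2}
$$
Write $q_t[b]$ for the law of $Z_{T-t}$, and $q[b]=q_0[b]$ for the output. Unless stated otherwise, $\pi=p_T(\cdot\mid y)$, so there is no initialisation error. Convergence of laws is always in total variation (TV).

For a symmetric matrix $M\succeq0$, define
$$
G_t(M,r)=MH^\top\big(tHMH^\top+\sigma^2I\big)^{-1}r. \tag{3}
$$
With the exact score, the TMPD drift is $b^*=s+g^*$, where $g^*_t=G_t(J_t,r_t)$. For a Gaussian prior, $b^*$ is the posterior score and $q_t[b^*]=p_t(\cdot\mid y)$.

## 3 Moment Projection with a Learned Score

### 3.1 Learned scores

Given an approximation $\hat s$ of $s$, put $\hat m_t=x+t\hat s_t$, $\hat J_t=\nabla\hat m_t$ and $\hat r_t=y-H\hat m_t$. The TMPD drift is then
$$
b[\hat s]=\hat s+G_t(\hat J,\hat r).
$$
Let $\|\cdot\|_\infty$ denote the supremum over $(0,T]\times\mathbb R^d$, with the operator norm for matrices.

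We call $\hat s$ **admissible** if $\|\hat s-s\|_\infty<\infty$, both $\hat s$ and $\nabla\hat s$ are continuous, and $\hat J$ is bounded, symmetric and positive definite. An admissible denoiser is the gradient of a convex function, so $t\hat J$ is a valid covariance. A sequence of admissible scores is **consistent** if
$$
\|\hat s^n-s\|_\infty\to0\qquad\text{and}\qquad \sup_n\|\hat J^n\|_\infty<\infty .
$$
These requirements are much stronger than mean-square accuracy, which strengthens the lower bounds below.

### 3.2 Oscillating Jacobians

In this subsection we fix $t>0$, a vector $r$ and a matrix $J\succ0$. Set
$$
A_M=tH^\top(tHMH^\top+\sigma^2I)^{-1}H,\qquad N=I-JA_J,\qquad w=H^\top(tHJH^\top+\sigma^2I)^{-1}r .
$$

**Proposition 1 (Error in the guidance).** *If $M=J+E\succeq0$, then*
$$
G_t(M,r)-G_t(J,r)=NEw-NEA_MEw. \tag{4}
$$
*Moreover, $N^\top H^\top r=\sigma^2w$.*

The first term in (4) averages to zero when $E$ oscillates, while the second need not. To describe the possible averages, define the **guidance ellipsoid**
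$$
\mathcal E_t(J,r)=\big\{g\in\mathbb R^d:\ \sigma^2g^\top J^{-1}g+t|Hg|^2\le r\cdot Hg\big\}. \tag{5}
$$
In the norm given by the matrix $\sigma^2J^{-1}+tH^\top H$, this is the ball with diameter $[0,G_t(J,r)]$.

A **profile** is a smooth function $\psi$ on $\mathbb R^d$ that is periodic with respect to some full lattice. We write $\langle\cdot\rangle$ for the mean over a period. We use two open convex sets of symmetric matrices,
$$
\mathcal K_+=\{M:M\succ0\},\qquad \mathcal K_1=\{M:0\prec M\prec I\}.
$$

**Proposition 2 (Attainable guidance).**

*(a) For every $g\in\mathcal E_t(J,r)$ and $\theta>0$, there is a profile with $J+\nabla^2\psi\in\mathcal K_+$ everywhere and $|\langle G_t(J+\nabla^2\psi,r)\rangle-g|<\theta$.*

*(b) Let $\mathcal K\in\{\mathcal K_+,\mathcal K_1\}$, $J\in\mathcal K$, $r\ne0$ and $tHg=r$. There is a profile, independent of $\sigma$, with $J+\nabla^2\psi\in\mathcal K$ everywhere and $\langle G_t(J+\nabla^2\psi,r)\rangle\to g$ as $\sigma\to0$.*

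Both propositions are proved in Appendix A. Part (b) places no restriction on the component of $g$ in $\ker H$.

### 3.3 Local guidance rules

A **rule of radius $h>0$** assigns a drift to $t$, $x$ and the restriction of $\hat s_t$ to the ball $B(x,h)$. It may depend on $H$, $\sigma$ and $y$. It is **Gaussian-exact** if it returns the posterior score whenever $\hat s_t$ is the exact score, at level $t$, of some nondegenerate Gaussian prior.

A rule built from spatial derivatives of $\hat s_t$ at $x$, of any order, has radius $h$ for every $h>0$. In particular, TMPD is a Gaussian-exact rule of every radius.

Another Gaussian-exact rule replaces $\hat J$ by its average over $B(x,h)$:
$$
b^h[\hat s]=\hat s+G_t(\hat J^h,\hat r),\qquad \hat J^h_t(x)=\frac1{|B(x,h)|}\int_{B(x,h)}\hat J_t(x')\,\mathrm dx'. \tag{6}
$$
By the divergence theorem, $\hat J^h$ is a finite difference of values of $\hat m_t$ on a sphere. We set $b^0[\hat s]=b[\hat s]$.

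## 4 Guarantees and Lower Bounds

We begin with the methods that are linear in the Jacobian.

**Proposition 3 (Linear guidance is stable).** *Let $R_t$ be a bounded Borel family of matrices. Along every consistent sequence,*
$$
q\big[\hat s^n+\hat J^nH^\top R\,\hat r^n\big]\to q\big[s+JH^\top R\,r\big].
$$

This covers DPS with $R_t=\sigma^{-2}I$, and ΠGDM with $R_t=(\rho_t^2HH^\top+\sigma^2I)^{-1}$ for any schedule $\rho_t$. These methods keep their exact-score bias and acquire no further one.

For TMPD, call a Borel field $g$ a **selection** if $g_t(x)\in\mathcal E_t(J_t(x),r_t(x))$ for all $(t,x)$. Selections have linear growth, by (1).

**Theorem 1 (All limits of TMPD).** *Let $\pi$ be any initial law with finite second moment.*

*(a) Every consistent sequence has a subsequence along which $q[b[\hat s^n]]\to q[s+g]$ for some selection $g$.*

*(b) For every selection $g$ and every $\theta>0$, there is a consistent sequence whose TMPD outputs converge to a law within TV distance $\theta$ of $q[s+g]$.*

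Zero is a selection. Taking $\pi=p_T$, we see that an arbitrarily accurate score can make TMPD ignore the observation and sample the prior, to any accuracy. This includes Gaussian priors, for which the bound of Boys et al. is zero. Their bound therefore cannot be extended by a term that vanishes with the score error.

The next theorem gives the extension that does hold, with a matching lower bound.

**Theorem 2 (Sharp rate).** *Let $p$ be Gaussian. Let $0<\varepsilon\le1$, $0<\delta\le\infty$ and $h\ge0$, and put $\eta=\min\{1,\delta,\varepsilon/h\}$, with $\varepsilon/0=\infty$. Then*
$$
c\,(\varepsilon+\eta^2)\ \le\ \sup_{\hat s}\ \mathrm{TV}\big(q[b^h[\hat s]],\,p(\cdot\mid y)\big)\ \le\ C\,(\varepsilon+\eta^2). \tag{7}
$$
*The supremum is over admissible scores with $\|\hat s-s\|_\infty\le\varepsilon$ and $\|\nabla\hat s-\nabla s\|_\infty\le\delta$. The constants $c,C>0$ depend only on $p,H,\sigma,y,T$.*

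For TMPD itself, with $\delta\le1$, the rate is $\varepsilon+\delta^2$. A direct use of Girsanov's theorem gives only $\varepsilon+\delta$. The averaged rule with $h=\sqrt\varepsilon$ has error $O(\varepsilon)$, with no assumption on $\delta$.

Our last theorem shows how large the damage can be, and that other local formulae do not avoid it. A sequence of Borel drifts has **uniform linear growth** if one constant $B$ serves for all of them.

**Theorem 3 (Prescribed outputs, and local rules).** *Let $Hz=y$ and $\theta>0$. There is $\sigma_0>0$ such that (a) and (b) hold for all $\sigma\le\sigma_0$.*

*(a) There is a consistent sequence such that, for all large $n$, the TMPD output lies in $B(z,\theta)$ with probability at least $1-\theta$.*

*(b) Let $p$ be Gaussian, and let $\varepsilon_n,h_n>0$ satisfy $\varepsilon_n\to0$ and $h_n/\varepsilon_n\to0$. There is a consistent sequence with $\|\hat s^n-s\|_\infty\le\varepsilon_n$ and $0\prec\hat J^n\prec I$ that has the following property. For any Gaussian-exact rules of radii $h_n$ whose drifts $b^n$ on $\hat s^n$ have uniform linear growth,*
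$$
q[b^n]\big(B(z,\theta)\big)\ge1-\theta\qquad\text{for all large }n .
$$

*(c) For Gaussian $p$ and every $\sigma>0$, statement (b) holds with its conclusion replaced by $\liminf_n\mathrm{TV}(q[b^n],p(\cdot\mid y))\ge c$. Here $c>0$ depends only on $p,H,\sigma,y,T$.*

Suppose $\ker H\neq\{0\}$, as in inpainting or super-resolution. The posterior density along a line parallel to $\ker H$, given the other coordinates, is bounded uniformly in $\sigma$. The posterior thus gives $B(z,\theta)$ mass $O(\theta)$, and the TV errors in (a) and (b) are arbitrarily close to one.

Theorems 2 and 3(c) also locate a threshold. For Gaussian priors, a Gaussian-exact rule can have vanishing worst-case error when $h/\varepsilon\to\infty$. No such rule of uniform linear growth can when $h/\varepsilon\to0$.

## 5 Related Work

The closest work is Boys et al. (2024), whose guarantees we test. Finzi et al. (2023) use the same guidance, and Rozet et al. (2024) evaluate it by conjugate gradients. Burns and Fridovich-Keil (2026), Porteous et al. (2026) and Geyfman et al. (2026) study the bias caused by approximating the likelihood. The failure shown here occurs even when that bias is zero. It is also distinct from the cryptographic hardness result of Gupta et al. (2024), since Gaussian posteriors are easy to sample.

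Among results on inexact networks, the nearest is that of Sahu et al. (2026). They use high-frequency perturbations to show that an accurate classifier can have an inaccurate guidance field. An inaccurate field need not give inaccurate samples, as Proposition 3 shows, and our lower bounds concern the samples. Chidambaram et al. (2024) exhibit harmful score errors at large guidance weights, and Zhou (2026) exhibits harmful errors in the tails. Li et al. (2024) assume Jacobian accuracy in their analysis of deterministic unconditional sampling. Yakovlev et al. (2025) show that score matching over suitably chosen classes also estimates the Jacobian. Finite differences of the score appear in the guidance of Rout et al. (2024).

Several of our tools are classical.

- Periodic rank-one oscillations are the laminates of the calculus of variations, and local flattening of a smooth map is standard in convex integration (Ball and James, 1987; Müller, 1999).
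- The failure of weak continuity for nonlinear functions of a Jacobian is the subject of Ball, Currie and Olver (1981).
- Lemma 1 is a form of the convergence theory in Stroock and Varadhan (1979, Chapter 11), and Lemma 2 uses an entropy estimate going back to Föllmer (1986).
- The staircase in Proposition 2(a) resembles gradient masking (Athalye et al., 2018).

To our knowledge, the ellipsoid of limits, the rate (7) and the obstruction for Gaussian-exact rules are new.

## 6 Example: Inpainting with a White Noise Prior

The errors above are constructed adversarially. In the simplest inpainting problem we can treat every consistent sequence.

**Proposition 4.** *Let $p=\mathcal N(0,I)$ and $HH^\top=I$. Along a consistent sequence, the TMPD outputs converge to the posterior if and only if*
$$
H(\hat J^n-J)H^\top r\to0\quad\text{in }L^2_{\mathrm{loc}}\big((0,T)\times\mathbb R^d\big).
$$
*Every subsequential limit other than the posterior has a strictly larger value of $\mathbb E|y-Hx|^2$ than the posterior.*

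Here any persistent error in the observed block of the Jacobian, acting on the residual, makes TMPD underfit the data. The proof is in Appendix C.

## 7 Discussion, Limitations and Future Work

For guidance that reads the score locally, exactness on Gaussians conflicts with stability under score error. For Gaussian priors, Theorem 2 gives two remedies: control the derivative error, or take differences over a distance much larger than the score error.

Our results have the following limits.

- They concern the SDE. We make no claim for a fixed step size, and Proposition 3 in particular relies on averaging in continuous time.
- They do not show that trained networks make these errors.
- We have not tracked how the constants depend on $d$ and $\sigma$.
- Theorem 3 does not cover rules that keep a memory, compare noise levels, or lack uniform linear growth. It also leaves open the case $h\asymp\varepsilon$.
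- The diagonal and row-sum variants of TMPD are not Gaussian-exact in general. They do agree with TMPD when $H$ selects coordinates and $\hat J$ is diagonal. So for $p=\mathcal N(0,I)$, such $H$ and $h=0$, the lower bound in (7) applies to them: take $\xi$ in Appendix B.4 to be an observed coordinate vector.

## Appendix A: Proofs for Section 3

We use three elementary facts about (3). First, $|G_t(M,r)|\le\sigma^{-2}\|M\|\|H\||r|$, and $G_t$ is Lipschitz on bounded sets of $(M,r)$ with $M\succeq0$, uniformly in $t\le T$. Second, $g=G_t(M,r)$ is the unique solution of
$$
\sigma^2g=MH^\top(r-tHg), \tag{8}
$$
because $\sigma^2I+tMH^\top H$ is invertible. Third, for $M\succ0$, (8) gives
$$
\sigma^2g^\top M^{-1}g=r\cdot Hg-t|Hg|^2\le\frac{|r|^2}{4t}. \tag{9}
$$

### A.1 Proof of Proposition 1

Let $w_M=H^\top(tHMH^\top+\sigma^2I)^{-1}r$. The two forms of the resolvent identity give
$$
w_M=w-A_MEw,\qquad w_M=w-A_JEw_M .
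$$
Hence
$$
Mw_M-Jw=Ew_M+J(w_M-w)=NEw_M=NE(w-A_MEw).
$$
With $S=tHJH^\top+\sigma^2I$, we also have $N^\top H^\top r=H^\top S^{-1}(S-tHJH^\top)r=\sigma^2w$. ∎

### A.2 Proof of Proposition 2

**Part (a).** We first find $J_0$ with $0\preceq J_0\preceq J$ and $G_t(J_0,r)=g$. If $g=0$, take $J_0=0$. Otherwise put $v=\sigma^{-2}H^\top(r-tHg)$. By (5), $g\cdot v\ge g^\top J^{-1}g>0$. The matrix $J_0=gg^\top/(g\cdot v)$ satisfies $J_0\preceq J$ by Cauchy–Schwarz. It also satisfies $J_0v=g$, which is (8).

Choose $a\in(0,1)$ so small that $J_1=(1-a)J_0+aJ\succ0$ has $|G_t(J_1,r)-g|<\theta/2$. Write $J-J_1=\sum_i\lambda_i\xi_i\xi_i^\top$, with an orthonormal basis $(\xi_i)$ and $\lambda_i\ge0$.

Let $\omega\ge-1$ be smooth and 1-periodic, with mean zero, and equal to $-1$ outside a fraction $\kappa$ of the period. Let $\Omega$ be periodic with $\Omega''=\omega$, and put $\psi(x)=\sum_i\lambda_i\Omega(\xi_i\cdot x)$. Then
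$$
M:=J+\nabla^2\psi=J_1+\sum_i\lambda_i\big(1+\omega(\xi_i\cdot x)\big)\xi_i\xi_i^\top\succ0 .
$$
We have $\langle M\rangle=J$, and $M=J_1$ outside a fraction $d\kappa$ of the period cell. By (9),
$$
\langle|G_t(M,r)|^2\rangle\le\frac{\operatorname{tr}(J)\,|r|^2}{4t\sigma^2},
$$
which is independent of $\kappa$. Cauchy–Schwarz on the exceptional set gives $\langle G_t(M,r)\rangle=G_t(J_1,r)+O(\sqrt\kappa)$. Take $\kappa$ small.

**Part (b).** As $\sigma\to0$, uniformly on compact subsets of $\mathcal K_+$,
$$
G_t(M,r)\to G^0(M):=MH^\top(tHMH^\top)^{-1}r .
$$
This limit is the unique vector in $M\operatorname{range}(H^\top)$ with $tHG^0(M)=r$. It suffices to arrange $\langle G^0(J+\nabla^2\psi)\rangle=g$.

Write $g^0=G^0(J)=Jw^0$ with $w^0\in\operatorname{range}(H^\top)$. Put $v=g-g^0\in\ker H$, so that $v\cdot w^0=0$. If $v=0$, take $\psi=0$. Otherwise, for $0<\alpha\le1$, set
$$
\beta=g^0\cdot w^0>0,\qquad \rho=\frac{v^\top J^{-1}v}{\beta}>0,\qquad \xi=g^0-\alpha v,\qquad M_\lambda=J+\frac\lambda\beta\,\xi\xi^\top .
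$$
Then $\xi\cdot w^0=\beta$ and $\xi^\top J^{-1}\xi=\beta(1+\alpha^2\rho)$. It follows that $M_\lambda\in\mathcal K$ whenever
$$
-(1+\alpha^2\rho)^{-1}<\lambda\le\lambda_1,
$$
where $\lambda_1>0$ does not depend on $\alpha$. Since $M_\lambda w^0=(1+\lambda)g^0-\lambda\alpha v$, the characterisation of $G^0$ gives
$$
G^0(M_\lambda)=g^0+\alpha\Big(\frac1{1+\lambda}-1\Big)v .
$$

Fix a smooth 1-periodic $\omega$ with mean zero and values in $[-1,\lambda_1]$, equal to $-1$ on an interval of length $\kappa>0$. On $0\le a\le(1+\alpha^2\rho)^{-1}$, the function
$$
a\mapsto\alpha\big(\langle(1+a\omega)^{-1}\rangle-1\big)
$$
is continuous and vanishes at $0$. At the right endpoint it is at least $\kappa/(\alpha\rho)-\alpha$, which exceeds $1$ for small $\alpha$. It therefore equals $1$ at an interior point $a$. With $\Omega$ periodic and $\Omega''=\omega$, the profile $\psi(x)=(a/\beta)\,\Omega(\xi\cdot x)$ has the required properties. ∎

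## Appendix B: Proofs for Section 4

### B.1 Facts about the SDE

For a Borel drift of linear growth, (2) has a weak solution that is unique in law. Its law is equivalent to that of Brownian motion started from $\pi$ (Karatzas and Shreve, 1991, Corollary 3.5.16 and Section 5.3.B). So $q_t[b]$ has an almost everywhere positive density for $t<T$.

By Gronwall's inequality, the moments of $\sup_\tau|Z_\tau|$ are bounded in terms of $B$, $T$, $d$ and the corresponding moments of $\pi$. Girsanov's theorem and Pinsker's inequality give, for all $t$,
$$
\mathrm{TV}(q_t[b],q_t[b'])^2\le\frac14\int_0^T\!\!\int|b_u-b'_u|^2\,\mathrm dq_u[b]\,\mathrm du. \tag{10}
$$

Write $b^n\rightharpoonup b$ if the $b^n$ have uniform linear growth and converge to $b$ as distributions on $(0,T)\times\mathbb R^d$. By weak-* compactness, every sequence of uniform linear growth has such a subsequence.

**Lemma 1 (Averaging).** *If $b^n\rightharpoonup b$ and $\pi$ has finite second moment, then $q[b^n]\to q[b]$.*

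*Proof.* Setting a drift to zero outside $B(0,R)$ changes its output by at most the probability of leaving that ball. This is $O(1/R)$ uniformly in $n$. We may thus assume that all drifts are bounded by a constant $B$ and converge weak-* in $L^\infty$.

Index the drifts by $\tau$. Let $\rho^n_\tau$ and $\rho_\tau$ be the densities of $Z_\tau$ under $b^n$ and $b$, and let $\gamma_u$ be the density of $\mathcal N(0,uI)$. Itô's formula, applied to $(\gamma_{\tau-u}*f)(Z_u)$ for test functions $f$, yields
$$
\rho^n_\tau-\rho_\tau=-\int_0^\tau\nabla\gamma_{\tau-u}*\big(b^n_u(\rho^n_u-\rho_u)\big)\mathrm du-\int_0^\tau\nabla\gamma_{\tau-u}*\big((b^n_u-b_u)\rho_u\big)\mathrm du .
$$
The last integral is dominated by $2B\int_0^\tau|\nabla\gamma_{\tau-u}|*\rho_u\,\mathrm du$. This function is integrable, since $\|\nabla\gamma_u\|_1\le\sqrt{d/u}$. Wherever it is finite, the last integral tends to zero by weak-* convergence. That integral therefore tends to zero in $L^1$.

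By the reverse Fatou lemma, $\Delta(\tau)=\limsup_n\|\rho^n_\tau-\rho_\tau\|_1\le2$ satisfies
$$
\Delta(\tau)\le B\sqrt d\int_0^\tau(\tau-u)^{-1/2}\Delta(u)\,\mathrm du .
$$
Iterating gives $\Delta=0$. ∎

**Lemma 2 (Divergences are negligible).** *Let $\pi$ be a nondegenerate Gaussian and $|b|\le B(1+|x|)$. Let $F$ be a Borel field, $C^1$ in $x$, with $|F|\le\varepsilon(1+|x|)$ and with $\operatorname{div}F$ of linear growth. Then*
$$
\Big|\int_0^T\!\!\int\operatorname{div}F_t\,\mathrm dq_t[b]\,\mathrm dt\Big|\le C\varepsilon,
$$
*where $C$ depends only on $B,T,\pi$.*

*Proof.* For $0<\kappa\le1$, let $\rho_\tau$ and $V_\tau$ be the convolutions with $\gamma_\kappa$ of $\operatorname{Law}(Z_\tau)$ and of $b_{T-\tau}\operatorname{Law}(Z_\tau)$. Then $\partial_\tau\rho=\frac12\Delta\rho-\operatorname{div}V$. By Cauchy–Schwarz, $\int|V_\tau|^2/\rho_\tau\le\mathbb E|b_{T-\tau}(Z_\tau)|^2\le C$.

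All moments of $Z$ are finite and $\log\rho$ has at most quadratic growth, so we may integrate by parts. With $\mathcal I=\int|\nabla\rho|^2/\rho$,
$$
\frac{\mathrm d}{\mathrm d\tau}\int\rho\log\rho=-\frac12\mathcal I+\int V\cdot\nabla\log\rho\le-\frac14\mathcal I+C .
$$
Uniformly in $\kappa$, the integral $\int\rho\log\rho$ is bounded above at $\tau=0$. At $\tau=T$ it is bounded below in terms of the second moment. Hence $\int_0^T\mathcal I\,\mathrm d\tau\le C$, and
$$
\Big|\iint\rho\operatorname{div}F\Big|=\Big|\iint F\cdot\nabla\rho\Big|\le\Big(\iint|F|^2\rho\Big)^{1/2}\Big(\int_0^T\mathcal I\Big)^{1/2}\le C\varepsilon .
$$
Let $\kappa\to0$. ∎

### B.2 Constructing learned scores

Let $\mathcal K=\mathcal K_+$, or let $\mathcal K=\mathcal K_1$ with $p$ Gaussian. In both cases $J_t(x)\in\mathcal K$ for all $(t,x)$.

A **ripple for $\mathcal K$ with limit $\bar b$** is a family of smooth functions $\varphi^\ell_t(x)$, defined for small $\ell>0$, with three properties:

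- **(R1)** $\|\nabla^i\varphi^\ell\|_\infty\le C\ell^{2-i}$ for $i=1,2,3$.
- **(R2)** There is $t_0>0$ such that $\varphi_t^\ell=0$ for $t\le t_0$, and $J+t\nabla^2\varphi^\ell$ lies in a fixed compact subset of $\mathcal K$ for $t\ge t_0$.
- **(R3)** $b[s+\nabla\varphi^\ell]\rightharpoonup\bar b$ as $\ell\to0$.

The scores $s+\nabla\varphi^\ell$ then form a consistent sequence along any $\ell_n\to0$.

For a profile $\psi$, let $U_\psi$ be the set of $(t,x)$ for which $J_t(x)+\nabla^2\psi(\cdot)$ takes all its values in $\mathcal K$. This set is open, and
$$
g^\psi_t(x)=\big\langle G_t(J_t(x)+\nabla^2\psi(\cdot),r_t(x))\big\rangle
$$
is continuous on it. For a Borel field $g$, put
$$
D_t(x)=\inf\big\{|g^\psi_t(x)-g_t(x)|:\ (t,x)\in U_\psi\big\}.
$$
The infimum is upper semicontinuous in $(t,x,g_t(x))$, so $D$ is Borel. Taking $\psi=0$ shows that $D\le|g^*-g|$.

**Lemma 3 (Patching).** *Let $g$ have linear growth, let $\pi$ have finite second moment, and put $\nu=q_t[s+g](\mathrm dx)\,\mathrm dt$. For every $\theta>0$, there is a ripple for $\mathcal K$ whose limit satisfies*
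$$
\mathrm{TV}\big(q[\bar b],q[s+g]\big)^2\le\frac14\int D^2\,\mathrm d\nu+\theta .
$$

*Proof.* Fix $\kappa>0$. By Lusin's theorem, there is a compact $Q\subset(0,T)\times\mathbb R^d$ on which $g$ and $D$ are continuous, with $\int_{Q^c}|g^*-g|^2\mathrm d\nu<\kappa$. Each point of $Q$ has a neighbourhood in $Q$ that lies in some $U_\psi$ and on which $|g^\psi-g|^2<D^2+\kappa$.

Take a finite subcover, make it disjoint, and use inner regularity. This gives finitely many disjoint compact sets $Q_i\subset U_{\psi_i}$ such that
$$
|g^{\psi_i}-g|^2<D^2+\kappa\ \text{ on }Q_i,\qquad \int_{(\bigcup_iQ_i)^c}|g^*-g|^2\,\mathrm d\nu<2\kappa .
$$

Choose smooth cutoffs $0\le\chi_i\le1$, equal to $1$ on $Q_i$, with disjoint compact supports in $U_{\psi_i}\cap\{0<t<T\}$. Define
$$
\varphi^\ell_t(x)=\frac{\ell^2}{t}\sum_i\chi_i(t,x)\,\psi_i(x/\ell).
$$
Property (R1) is immediate. Moreover,
$$
t\nabla^2\varphi^\ell=\sum_i\chi_i\,(\nabla^2\psi_i)(x/\ell)+O(\ell),
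$$
so (R2) follows from compactness and the convexity of $\mathcal K$. Periodic averaging gives (R3) with $\bar b=s+\bar g$. Here $\bar g=\langle G_t(J+\chi_i\nabla^2\psi_i,r)\rangle$ on the support of $\chi_i$, and $\bar g=g^*$ elsewhere.

Now let the supports shrink to the sets $Q_i$. Then $\bar g$ tends pointwise to $g^{\psi_i}$ on $Q_i$ and to $g^*$ elsewhere, and it is dominated by $C(1+|x|)$. For small enough supports,
$$
\int|\bar g-g|^2\mathrm d\nu\le\int D^2\mathrm d\nu+(T+3)\kappa .
$$
Apply (10) and take $\kappa$ small. ∎

**Lemma 4 (Flattening).** *Let $p$ be Gaussian, and let $\varphi^\ell$ be a ripple for $\mathcal K_1$ with limit $\bar b$. Let $\varepsilon_n\to0$ and $h_n/\varepsilon_n\to0$. There is a consistent sequence with $\|\hat s^n-s\|_\infty\le\varepsilon_n$ and $\hat J^n\in\mathcal K_1$ that has the following property. Any Gaussian-exact rules of radii $h_n$ whose drifts $b^n$ on $\hat s^n$ have uniform linear growth satisfy $b^n\rightharpoonup\bar b$.*

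*Proof.* Put $\ell=c\varepsilon_n$, for a small constant $c$. Let $\kappa=(h_n/\ell)^{1/4}$, which tends to zero, and let $a=\kappa^3\ell$. Then $\kappa a=h_n$.

Tile $\mathbb R^d$ by cubes $Q$ of side $a$. Let $\zeta_Q$ be a smooth cutoff supported in $Q$, equal to $1$ at the points of $Q$ at distance at least $\kappa a$ from $\partial Q$, with $|\nabla^i\zeta_Q|\le C(\kappa a)^{-i}$. Let $P_Q$ be the second-order Taylor polynomial in $x$ of $\varphi^\ell_t$ at the centre of $Q$. Set
$$
\tilde\varphi=\varphi^\ell+\sum_Q\zeta_Q\,(P_Q-\varphi^\ell),\qquad \hat s^n=s+\nabla\tilde\varphi .
$$
By (R1), $|\nabla^i(P_Q-\varphi^\ell)|\le Ca^{3-i}/\ell$ on $Q$ for $i\le2$. Therefore
$$
\|\nabla(\tilde\varphi-\varphi^\ell)\|_\infty\le\frac{Ca^2}{\kappa\ell}=C\kappa^5\ell,\qquad \|\nabla^2(\tilde\varphi-\varphi^\ell)\|_\infty\le\frac{Ca}{\kappa^2\ell}=C\kappa .
$$
For small $c$ and large $n$, the score error is at most $\varepsilon_n$, and $\hat J^n\in\mathcal K_1$ by (R2). For the finitely many other $n$, take $\hat s^n=s$. The same bounds and (R3) give $b[\hat s^n]\rightharpoonup\bar b$.

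Suppose $x$ is at distance at least $2\kappa a$ from all cube boundaries. Since $s_t$ is affine, the learned denoiser is affine on $B(x,h_n)$. Write it as $x'\mapsto Mx'+v$, with $M\in\mathcal K_1$. This is the exact denoiser at level $t$ of the prior
$$
\mathcal N\big((I-M)^{-1}v,\ tM(I-M)^{-1}\big).
$$
Gaussian exactness forces $b^n_t(x)=b[\hat s^n]_t(x)$. The remaining points fill a fraction $O(\kappa)$ of each cube. By uniform linear growth, $b^n-b[\hat s^n]\to0$ in $L^1_{\rm loc}$. ∎

### B.3 Proofs of Proposition 3 and Theorem 1

Along a consistent sequence, $\hat s^n-s$ and $\hat r^n-r$ tend to zero uniformly. The matrices $\hat J^n-J=t\nabla(\hat s^n-s)$ are bounded and tend to zero as distributions, hence weak-* in $L^\infty$. The drifts in Proposition 3 therefore converge weakly to the exact-score drift, and Lemma 1 proves that proposition.

**Theorem 1(a).** The fields $g^n=G_t(\hat J^n,\hat r^n)$ have uniform linear growth. Pass to a subsequence with $g^n\rightharpoonup g$. By Lemma 1, $q[b[\hat s^n]]\to q[s+g]$.

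For any vector $v$, we have $2v\cdot g^n-v^\top\hat J^nv\le(g^n)^\top(\hat J^n)^{-1}g^n$. So (9) gives
$$
\sigma^2\big(2v\cdot g^n-v^\top\hat J^nv\big)+t|Hg^n|^2\le\hat r^n\cdot Hg^n .
$$
Integrate against a nonnegative test function and let $n\to\infty$. The term $t|Hg^n|^2$ is weakly lower semicontinuous, and the other terms converge. Hence the same inequality holds almost everywhere for $(g,J,r)$.

It holds simultaneously for all rational $v$, and so for all $v$. Taking $v=J^{-1}g$ gives (5). Setting $g=0$ on the exceptional null set does not change $q[s+g]$.

**Theorem 1(b).** For a selection $g$ and $\mathcal K=\mathcal K_+$, Proposition 2(a) gives $D\equiv0$. Apply Lemma 3 and then Lemma 1. ∎

### B.4 Proof of Theorem 2

Here $J_t=\Sigma(\Sigma+tI)^{-1}$ and $N_t$ do not depend on $x$, and $w_t$ is affine in $x$. Conditionally on $x_t=x$ and $y$,
$$
x_0\sim\mathcal N\big(m_t(x)+tg^*_t(x),\ t\Psi_t\big),\qquad \Psi_t=\big(J_t^{-1}+t\sigma^{-2}H^\top H\big)^{-1}. \tag{11}
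$$
The mean in (11) has Jacobian $\Psi_t$, and $cI\preceq\Psi_t\preceq I$.

For smooth $f$ whose derivatives have polynomial growth, let $u_t(x)=\mathbb E[f(x_0)\mid x_t=x,y]$. This function solves the backward equation for the drift $b^*$. Itô's formula gives, for every drift $b$ of linear growth,
$$
\int f\,\mathrm dq[b]-\int f\,\mathrm dp(\cdot\mid y)=\int_0^T\!\!\int(b-b^*)\cdot\nabla u_t\,\mathrm dq_t[b]\,\mathrm dt. \tag{12}
$$
If $|f|\le1$, differentiating the Gaussian kernel (11) gives $|\nabla u_t|\le Ct^{-1/2}$ and $\|\nabla^2u_t\|\le C/t$.

**Upper bound.** We may assume $\eta<1$. Put $e=\hat s-s$, and let $e^h$ be its average over balls of radius $h$, with $e^0=e$. Then $|e^h|\le\varepsilon$ and $\|\nabla e^h\|\le\delta$. The divergence theorem gives $\|\nabla e^h\|\le d\varepsilon/h$. So $\|\nabla e^h\|\le d\eta$.

Write $\hat J^h=J+E$ with $E=t\nabla e^h$, and let $b=b^h[\hat s]$. The growth constant of $b$ depends only on $p,H,\sigma,y,T$. By (4),
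$$
b-b^*=\big[e-G_t(\hat J^h,tHe)\big]+NEw-NEA_{\hat J^h}Ew .
$$
Insert this into (12), with $f\in C_c^\infty$ and $|f|\le1$. The bracket contributes $O(\varepsilon)$.

For the second term, put $v=N^\top\nabla u_t$ and $F=t(v\cdot e^h)w$. Then
$$
\nabla u_t\cdot NEw=\operatorname{div}F-t\,e^h\cdot(\nabla v)w-t\,(v\cdot e^h)\operatorname{div}w .
$$
The field $F$ and the last two terms are bounded by $C\varepsilon(1+|x|)$. By Lemma 2, the second term also contributes $O(\varepsilon)$. We obtain
$$
\int f\,\mathrm dq[b]-\int f\,\mathrm dp(\cdot\mid y)=-\int_0^T\!\!\int\nabla u_t\cdot NEA_{\hat J^h}Ew\,\mathrm dq_t[b]\,\mathrm dt+O(\varepsilon). \tag{13}
$$
The derivation shows that (13) holds whenever $\|e\|_\infty\le\varepsilon\le1$ and $\|\nabla e^h\|_\infty\le d$. The integral in (13) is $O(\eta^2)$. Taking the supremum over $f$ proves the upper bound.

**Choice of a test function.** Fix a unit vector $\xi$ with $H\xi\ne0$. The function $x\mapsto\big(H\xi\cdot(y-Hx)\big)\,p(x\mid y)$ is not constant in the direction $\xi$. So there is $f\in C_c^\infty$ with $|f|\le1$ and
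$$
\Theta_0:=\sigma^{-2}\int\big(H\xi\cdot(y-Hx)\big)\,\partial_\xi f(x)\,p(x\mid y)\,\mathrm dx\ne0 .
$$
As $t\to0$, we have $N_t\to I$, $\Psi_t\to I$ and $w_t\to\sigma^{-2}H^\top(y-Hx)$, and $\nabla u_t\to\nabla f$ boundedly. Hence
$$
\Theta(t):=\int(\xi\cdot w_t)\,(N_t\xi\cdot\nabla u_t)\,\mathrm dp_t(\cdot\mid y)\to\Theta_0 .
$$
Also $\xi\cdot A_{J_t}\xi>0$ for $t>0$. We can therefore choose a smooth $0\le\chi\le1$, supported in a compact interval of small positive times, such that
$$
c_0:=\Big|\int_0^Tt^2\chi^2\,(\xi\cdot A_{J_t}\xi)\,\Theta(t)\,\mathrm dt\Big|>0,\qquad v_0:=\int_0^T\chi\,\Psi_tN_t\xi\,\mathrm dt\ne0 .
$$

**A lower bound of order $\varepsilon$.** Take $e_t=\varepsilon\chi(t)\xi$. Then $b=b^*+\varepsilon\chi N\xi$, so the output is Gaussian with the posterior covariance. By (12) with linear test functions, its mean is shifted by $\varepsilon v_0$. Its TV distance from the posterior is thus at least $c\varepsilon$.

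**A lower bound of order $\eta^2$.** For $0<\lambda\le1$ and $\ell>0$ with $\lambda\ell\le1$ and $h\le\ell$, and for $a\in\{0,\pi/2\}$, take
$$
e_t(x)=\lambda\ell\,\chi(t)\sin(\xi\cdot x/\ell+a)\,\xi. \tag{14}
$$
Then $\|e\|_\infty\le\lambda\ell$ and $\|\nabla e\|_\infty\le\lambda$, and $\hat J\in\mathcal K_1$ when $\lambda$ is small.

Averaging over a ball multiplies $e$ by $\beta$, the mean of $\cos(\xi\cdot x/\ell)$ over $B(0,h)$. Here $\beta\ge\cos1>1/2$. Consequently,
$$
E=\beta\lambda\,t\chi(t)\cos(\xi\cdot x/\ell+a)\,\xi\xi^\top .
$$

Apply (13), with $\lambda\ell$ in place of $\varepsilon$, and make two replacements in the integral.

1. Replacing $A_{\hat J^h}$ by $A_J$ costs $O(\lambda^3)$.
2. By (10), $q_t[b]$ is within TV distance $C(\lambda\ell+\lambda)$ of $p_t(\cdot\mid y)$. The integrand is bounded by $C\lambda^2(1+|x|)$. By Cauchy–Schwarz, replacing the first law by the second costs $O(\lambda^2(\lambda\ell+\lambda)^{1/2})=O(\lambda\ell+\lambda^{5/2})$.

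Now add the resulting identities for the two values of $a$. The squared cosines sum to one, so the main terms sum to $\pm\beta^2\lambda^2c_0$. Hence there is $\lambda_0\in(0,1]$ such that, for $\lambda\le\lambda_0$,
$$
\max_{a\in\{0,\pi/2\}}\mathrm{TV}\big(q[b^h[s+e]],\,p(\cdot\mid y)\big)\ge c\lambda^2-C\lambda\ell. \tag{15}
$$

Choose $\lambda=\lambda_0\eta$ and $\ell=\varepsilon/\eta\ge h$. These scores satisfy the constraints of the theorem, so the supremum in (7) is at least $c\lambda_0^2\eta^2-C\varepsilon$. It is also at least $c\varepsilon$. A convex combination of the two bounds proves the lower bound. ∎

### B.5 Proof of Theorem 3

In parts (a) and (b), constants do not depend on $\sigma$. We use $\mathcal K=\mathcal K_+$ for (a) and $\mathcal K=\mathcal K_1$ for (b).

**Two uniform bounds.** Since $H$ has full row rank, (1) gives
$$
|tg^*_t|\le C|r_t|\le C|z-m_t|. \tag{16}
$$
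The posterior is at most a constant times the posterior under $\mathcal N(\mu,\Sigma)$. The latter has bounded mean and covariance at most $\Sigma$. Hence $\pi\le C\bar\pi$, for a Gaussian law $\bar\pi$ that does not depend on $\sigma$.

**The target process.** Fix a small $t_1>0$ and define
$$
g_t=\frac{z-m_t}{t}\qquad\text{for }t>t_1 .
$$
For $t\le t_1$, put $g_t=0$ in case (a) and $g_t=g^*_t$ in case (b).

For $t>t_1$, the drift $s+g$ equals $(z-x)/t$, which is the drift of a Brownian bridge to $z$. Therefore
$$
Z_{T-t_1}-z=\frac{t_1}{T}(Z_0-z)+\mathcal N\big(0,\,t_1(1-t_1/T)I\big),
$$
and $\mathbb E|Z_{T-t_1}-z|^2\le Ct_1$.

The remaining time adds $O(t_1)$ to this mean square. In case (a), this follows from the linear growth of $s$. In case (b), it follows from (11), (16) and the bound $|m_t(x)-x|\le Ct(1+|x|)$. By Markov's inequality we can fix $t_1$, independently of $\sigma$, such that
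$$
q[s+g]\big(B(z,\theta)\big)\ge1-\theta/2 .
$$

**Realising the target.** For $t\le t_1$ we have $D=0$. This follows from Proposition 2(a) in case (a), and from the choice $\psi=0$ in case (b).

For $t>t_1$ we have $tHg_t=r_t$. By Proposition 2(b), $D_t(x)\to0$ as $\sigma\to0$ wherever $r_t(x)\ne0$. The set $\{x:r_t(x)=0\}$ is Lebesgue null, because $\nabla r_t=-HJ_t$ has full rank.

By (16), $D\le|g^*-g|\le C(1+|x|)/t_1$. For $t>t_1$, the law $q_t[s+g]$ is at most $C$ times the corresponding marginal of the bridge started from $\bar\pi$. That marginal is Gaussian and independent of $\sigma$. Dominated convergence gives $\int D^2\mathrm d\nu\to0$ as $\sigma\to0$.

For all small $\sigma$, Lemma 3 now supplies a ripple whose limit satisfies $\mathrm{TV}(q[\bar b],q[s+g])\le\theta/4$. Lemma 1 proves (a). Lemmas 4 and 1 together prove (b).

**Part (c).** Fix $\sigma$, and take $\lambda=\lambda_0$ in (14). The functions
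$$
\varphi^\ell_t(x)=-\lambda_0\ell^2\chi(t)\cos(\xi\cdot x/\ell+a)
$$
have gradient (14) and form a ripple for $\mathcal K_1$. Its limit $\bar b$ is an average over a period, so it is the same for both values of $a$. Let $\ell\to0$ in (15), with $h=0$. By Lemma 1,
$$
\mathrm{TV}\big(q[\bar b],p(\cdot\mid y)\big)\ge c\lambda_0^2 .
$$
Lemmas 4 and 1 transfer this bound to every sequence of rules in the statement. ∎

## Appendix C: Proof for Section 6

Here $J_t=j_tI$ with $j_t=1/(1+t)$, and $w=H^\top r/(tj_t+\sigma^2)$. Take $f(x)=|y-Hx|^2$. By (11), $u_t$ equals $\sigma^4(tj_t+\sigma^2)^{-2}|r_t|^2$ plus a function of $t$. So
$$
\nabla u_t=-c_tH^\top r_t,\qquad c_t=\frac{2j_t\sigma^4}{(tj_t+\sigma^2)^2}>0 .
$$

Put $E_n=\hat J^n-J$ and $\omega_n=E_nw\cdot A_{\hat J^n}E_nw$. Since the $\hat J^n$ are uniformly bounded, $\omega_n$ lies between two positive constant multiples of $t|HE_nH^\top r|^2$.

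Every subsequence has a further subsequence along which $G_t(\hat J^n,\hat r^n)\rightharpoonup g$ and $\omega_n$ converges locally weak-* to some $\omega\ge0$. Along it, the outputs converge to $q[s+g]$ by Lemma 1. Proposition 1 gives
$$
H^\top r\cdot\big(G_t(\hat J^n,r)-g^*\big)=\sigma^2\big(w\cdot E_nw-\omega_n\big).
$$
We have $E_n\to0$ weak-* and $\hat r^n\to r$ uniformly. Hence $H^\top r\cdot(g-g^*)=-\sigma^2\omega$ almost everywhere. By (12),
$$
\int f\,\mathrm dq[s+g]-\int f\,\mathrm dp(\cdot\mid y)=\sigma^2\int_0^T\!\!\int c_t\,\omega\,\mathrm dq_t[s+g]\,\mathrm dt .
$$
The marginals have almost everywhere positive densities. So the right-hand side is strictly positive unless $\omega=0$ almost everywhere.

Now $\omega=0$ holds exactly when $HE_nH^\top r\to0$ in $L^2_{\rm loc}$ along the subsequence. In that case $A_{\hat J^n}E_nw\to0$ in $L^2_{\rm loc}$, so (4) gives $g=g^*$ and the limit is the posterior. Since the initial subsequence was arbitrary, both assertions of Proposition 4 follow. ∎
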